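# Contrastive Features Are Rate-Optimal for Imitation in Every MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Nachum and Yang (2021) showed that behavioral cloning on a low-dimensional representation of the dynamics can imitate an arbitrary target policy. Their guarantee depends on the environment admitting such a representation, and it leaves open whether another use of the dynamics could do much better. We settle this for the problem of matching the state distributions of any target covered by the offline data. We introduce a contrastive objective and prove that, in every finite MDP, its optimal value is the minimax imitation error, up to factors depending only on horizon and coverage. The lower bound applies to all learners, including those that know the MDP. The upper bound is attained by one pass of log-linear behavioral cloning on frozen contrastive features. It follows that approximately linear dynamics are *necessary*: if any algorithm reaches error $\varepsilon$ with $N$ demonstrations, then all Bellman backups are $O(\varepsilon)$-close to linear in $N$ features, up to a state baseline. A multi-step version of the objective reduces the horizon factor to a logarithm for targets covered at the level of episodes.

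## 1 Introduction

A common way to save demonstrations in imitation learning is to pretrain a representation on offline experience, freeze it, and fit a linear policy head by behavioral cloning (BC). Nachum and Yang [1] explained why this can work when the target policy is not a function of the representation. If the dynamics are approximately linear in the features, then a small BC gradient implies a small performance difference, however badly the policy head is misspecified.

This is a sufficient condition, and it raises two questions. First, is low-dimensional linear structure the only way in which knowledge of the dynamics can save demonstrations? Second, how much is lost by reducing that knowledge to frozen features under a linear head? One might expect that in some nonlinear environments, a learner that plans with the full model would converge at a much better rate.

We show that no such environment exists, when the goal is to match the state distributions of an arbitrary covered target. Embed state-action pairs and next states in the unit ball. Align the embeddings of observed transitions, while requiring the state-action embedding to have variance at most $1/N$ in every direction. Let $\alpha_h(N)$ be the best alignment at step $h$. For every MDP and every number $N$ of demonstrations, we prove

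$$
\frac1{80}\max_h\alpha_h(N)\;\le\;\text{minimax error}\;\le\;\text{worst-case error of BC on the features}\;\le\;\frac{10C}{\eta}\sum_{h=1}^H\alpha_h(N).
$$

Here $C$ and $\eta$ measure how well the offline data cover states and actions. There is no structural assumption on the dynamics or the target, and the two sides differ by no factor, even logarithmic, in $N$ or in the number of states.

We then derive a converse to the linear theory of [1]: an MDP in which imitation is sample-efficient must be approximately linear. We also treat discounted MDPs, finite offline datasets, and multi-step contrastive learning, the first direction left open in [1].

## 2 Related Work

The closest work is [1], from which we take the idea of bounding imitation error by a representation term plus a BC gradient. Moulin et al. [2] imitate arbitrary targets under linear $Q^\pi$-realizability, with no coverage condition. Viano et al. [3] weaken realizability when the target can be queried. Other guarantees assume a realizable policy class [4], or fit a model to offline data [5]. The lower bounds in this literature [3, 4, 6] construct particular hard MDPs. To our knowledge, none of these results identifies the rate in each given MDP, or shows that linear structure is necessary.

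Our objective has the alignment-and-uniformity form of Wang and Isola [7], with uniformity imposed through the covariance, similarly to [8]. Guarantees for linear heads on contrastive features appear in [9, 10]. Johnson et al. [11] prove that contrastive eigenfunctions give the best worst-case approximation among *linear* predictors of a fixed dimension. Our comparison is with all learning algorithms.

In statistics, linear estimators are known to be nearly minimax over certain convex sets in Gaussian noise [12]. Juditsky and Nemirovski [13] cover linear images of a cube under $\ell_1$ loss, within a factor logarithmic in the ambient dimensions. Their method, which extracts a Gaussian prior from a semidefinite program, is the closest precedent for our lower bounds. To make the prior bounded without a logarithmic loss, we use the tensor-power device from Krivine's proof of Grothendieck's inequality [14]. Our analysis of the policy head is an instance of the gradient equilibrium argument of Angelopoulos et al. [15].

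## 3 Background

**MDP Notation.** An MDP has finite state and action spaces $S,A$ with $|A|\ge2$, horizon $H$, initial distribution $\mu$, and transitions $P_h(s'|s,a)$. An episode is $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$. Policies may depend on the history. Under a policy $\pi$, we write $d_h^\pi$ for the law of $s_h$ and $\pi_h(a|s)$ for the conditional law of $a_h$ given $s_h=s$.

**Behavioral Cloning.** The learner receives $N$ independent episodes of an unknown target $\pi_*$. Given features $\phi_h:S\times A\to\mathbb R^d$, a log-linear policy at step $h$ is $\pi_\theta(a|s)\propto\exp(\theta^\top\phi_h(s,a))$. Its BC loss is $J_{\mathrm{BC},h}(\theta)=\mathbb E_{\pi_*}[-\log\pi_\theta(a_h|s_h)]$.

**Offline Data.** Offline episodes come from a known Markov policy $\pi_0$ with $\pi_{0,h}(a|s)\ge\eta>0$. Let $d_h^{\rm off}=d_h^{\pi_0}$ and $\nu_h(s,a)=d^{\rm off}_h(s)\pi_{0,h}(a|s)$. The *covered targets* are

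$$
\mathcal T_C=\{\pi:\ d_h^\pi\le C\,d_h^{\rm off}\text{ for all }h\},\qquad C\ge 3/2 .
$$

We put $\kappa=C/\eta$, so $\kappa\ge2$.

We omit the step $h$ when it is fixed. Expectations of functions of $(s,a,s')$ then refer to an offline transition. For scalar $u(s,a)$, $\|u\|_\nu$ is the $L_2(\nu)$ norm. A scalar or vector function $u(s,a)$ is *centered* if $\sum_a\pi_0(a|s)u(s,a)=0$ for every $s$. Its effect on the next state is

$$
m_u(s')=\sum_{s,a}\nu(s,a)P(s'|s,a)\,u(s,a).
$$

Ratios are set to zero outside the support of their denominator.

**Learning Goal.** We measure error by

$$
\mathrm{Gap}(\pi,\pi_*)=\max_h\|d_h^\pi-d_h^{\pi_*}\|_1 .
$$

This is the largest performance difference over all state rewards with $\sum_h\|R_h\|_\infty\le1$. It is the episodic form of the quantity controlled by the reward-agnostic bounds of [1]. Our benchmark is

$$
\mathcal E_N(C)=\inf_{\hat\pi}\ \sup_{\pi_*\in\mathcal T_C}\mathbb E\,\mathrm{Gap}(\hat\pi,\pi_*).
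$$

The MDP is fixed in this definition. The infimum therefore includes learners that know the dynamics, have unlimited computation, and return history-dependent policies.

We start from a standard simulation inequality.

**Lemma 1.** *Let $\pi_*\in\mathcal T_C$ and let $\pi$ be Markov. Define*

$$
u_h(s,a)=\frac{d^{\pi_*}_h(s)\,(\pi_h-\pi_{*,h})(a|s)}{\nu_h(s,a)} .
$$

*Then $u_h$ is centered, $|u_h|\le\kappa$, and $\mathrm{Gap}(\pi,\pi_*)\le\sum_h\|m_{u_h}\|_1$.*

*All proofs are in Appendices B and C.*

## 4 Representation Learning with Matching Bounds

Fix a step $h$. A pair of embeddings $f:S\times A\to\mathbb R^d$ and $g:S\to\mathbb R^d$, of any dimension $d$, is *$N$-feasible* if

$$
f\text{ is centered},\qquad \|f(s,a)\|\le1,\qquad\|g(s')\|\le1,\qquad \mathbb E[ff^\top]\preceq I/N. \tag{1}
$$

The objective and its optimal value are

$$
J(f,g)=\mathbb E\langle f(s,a),g(s')\rangle,\qquad \alpha_h(N)=\max_{N\text{-feasible }(f,g)}J(f,g). \tag{2}
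$$

This is a semidefinite program in the Gram matrix of the embeddings, over a compact set, so the maximum is attained. Because $f$ is centered, $J=\mathbb E\langle f(s,a)-f(s,\tilde a),g(s')\rangle$ for a fresh action $\tilde a\sim\pi_0(s)$. The objective thus contrasts the action that produced $s'$ with a negative action.

The representation is a linear transformation of $f$:

$$
\phi=W^{1/2}f,\qquad W=(\Gamma+\Gamma^\top)_+,\qquad\Gamma=\mathbb E[f(s,a)g(s')^\top], \tag{3}
$$

where $(\cdot)_+$ sets negative eigenvalues to zero. We abbreviate $\alpha_h(N)$ to $\alpha_h$.

### 4.1 General Policies

We first show that these features detect every policy error that is large compared with $\alpha_h$. Define the feature mismatch

$$
\Delta_h(\pi)=\mathbb E_{s\sim d_h^{\pi_*}}\sum_a(\pi_h-\pi_{*,h})(a|s)\,\phi_h(s,a).
$$

**Theorem 2.** *For each $h$, let $\phi_h$ be given by (3) for an $N$-feasible pair with objective value $\alpha_h-\delta_h$. For every $\pi_*\in\mathcal T_C$ and every Markov $\pi$,*

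$$
\mathrm{Gap}(\pi,\pi_*)\le\sum_{h=1}^H\Big(\underbrace{\kappa\sqrt{\alpha_h^2+14N\alpha_h\delta_h}}_{\text{representation}}+\underbrace{N\sqrt{7\alpha_h}\,\|\Delta_h(\pi)\|}_{\text{policy head}}\Big).
$$

*Proof in Appendix B.2.*

The proof is an exchange argument. Suppose a policy error moves the next-state distribution substantially but is nearly orthogonal to $\phi$. Then it can be appended to $f$ as a new coordinate, which raises the objective above its maximum.

### 4.2 Log-linear Policies

For a log-linear policy, $\Delta_h(\pi_\theta)=\nabla J_{\mathrm{BC},h}(\theta)$. Algorithm 1 (Appendix A) makes one pass of stochastic gradient descent on this loss and averages the policies it visits.

**Theorem 3.** *With features as in Theorem 2, the output $\bar\pi$ of Algorithm 1 satisfies, for every $\pi_*\in\mathcal T_C$,*

$$
\mathbb E\,\mathrm{Gap}(\bar\pi,\pi_*)\le\kappa\sum_{h=1}^H\Big(10\,\alpha_h+4\sqrt{N\alpha_h\delta_h}\Big).
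$$

*Proof in Appendix B.2.*

Once the features are fixed, the algorithm uses no model, no rollouts and no offline data.

### 4.3 Sample Efficiency

The next theorem shows that no learner can do substantially better.

**Theorem 4.** *In every MDP and for every $N\ge1$, $\ \mathcal E_N(C)\ge\frac1{80}\max_h\alpha_h(N)$.*

*Proof in Appendix C.1.*

The hard targets perturb $\pi_0$ by a random Fourier feature [16] of a tensor lift of the optimal embedding $f$. The covariance constraint in (1) makes these perturbations hard to identify from $N$ episodes. The alignment in (2) makes them affect the next state. Theorems 3 and 4 together give our main result.

**Corollary 5 (Optimality in every MDP).** *Let the features come from maximizers of (2). In every MDP and for every $N\ge1$,*

$$
\mathcal E_N(C)\le\sup_{\pi_*\in\mathcal T_C}\mathbb E\,\mathrm{Gap}(\bar\pi,\pi_*)\le\frac{800\,HC}{\eta}\,\mathcal E_N(C).
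$$

At fixed horizon and coverage, therefore, planning, adversarial training, fine-tuning and nonlinear heads can improve the worst-case error by at most a constant factor.

The same conclusion holds in the discounted setting of [1], with one logarithm. In that setting the transitions, $\pi_0$ and the targets are stationary, and $d^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr_\pi[s_t=s]$ with $\gamma\in(0,1)$. The demonstrations are $N$ independent pairs $s\sim d^{\pi_*}$, $a\sim\pi_*(s)$. Define $\nu$, $\mathcal T_C$, $\mathrm{Gap}$, $\mathcal E_N$ and $\alpha=\alpha(N)$ with $d^\pi$ in place of $d^\pi_h$.

**Theorem 6.** *In every discounted MDP with $\alpha>0$,*

$$
\frac{\gamma(1-\gamma)\,\alpha}{640\log(160/\alpha)}\le\mathcal E_N(C)\le\frac{10\gamma\kappa\,\alpha}{1-\gamma}.
$$

*Algorithm 1, run once with a maximizer of (2), attains the upper bound.*

*Proof in Appendix C.2.*

### 4.4 Comparison to Low-Rank Models

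We return to the episodic setting and write $P_hV(s,a)=\sum_{s'}P_h(s'|s,a)V(s')$. Approximate linearity of these backups is usually an assumption. Here it follows from the existence of any successful learner.

**Theorem 7 (Linear structure is necessary).** *Suppose $\mathcal E_N(3/2)\le\varepsilon$. Then for each $h$ there is a map $\psi_h:S\times A\to\mathbb R^N$ such that every $V:S\to[-1,1]$ satisfies*

$$
\min_{w\in\mathbb R^N,\ b:S\to\mathbb R}\ \mathbb E_{\nu_h}\big|P_hV(s,a)-b(s)-w^\top\psi_h(s,a)\big|\le320\,\varepsilon .
$$

*Proof in Appendix B.3.*

In particular, the $Q$-functions of all Markov policies, for all normalized state rewards, are approximately linear in the same $N$ features up to a state baseline. This is an average-case version of the hypothesis of [2].

We can also compare $\alpha_h$ with familiar quantities. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values, padded with zeros, of the operator $Tu=\mathbb E[u(s,a)\mid s']$. It maps the centered functions in $L_2(\nu_h)$ to $L_2(d^{\rm off}_{h+1})$. Put $\bar\sigma_N=(N^{-1}\sum_{j\le N}\sigma_j^2)^{1/2}$.

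**Proposition 8.**

1. *In every MDP, $\alpha_h(N)\le\bar\sigma_N$.*
2. *Suppose the left and right singular functions with $j\le N$ and $\sigma_j>0$ are bounded by $K\ge1$. Then $\alpha_h(N)\ge\bar\sigma_N/K^2$.*
3. *For every transition kernel $P'$ of rank $k$, $\ \alpha_h(N)\le\sqrt{k/N}+\mathbb E_{\nu_h}\|P_h(s,a)-P'(s,a)\|_1$.*

*Proof in Appendix B.4.*

By part 3, the contrastive features automatically achieve the best trade-off between rank and model error. This is the trade-off in Theorem 4 of [1], where $k\le|Z||A|$ for a latent space $Z$. Section 6 shows that $\alpha_h$ can be small even when every small latent space has large model error.

## 5 Learning the Representations from Episodes

### 5.1 Finite Offline Data

Let $\mathcal F$ be a finite class of pairs $(f,g)$ that satisfy the first three conditions in (1). At each step, use $M$ offline episodes to maximize the empirical version of $J$ over the pairs with $\hat{\mathbb E}[ff^\top]\preceq(N^{-1}+N^{-2})I$. Form the features (3) from the empirical version of $\Gamma$.

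**Theorem 9.** *Suppose that $\mathcal F$ contains a maximizer of (2) for each step, and that $M\ge6N^4\log(3H|\mathcal F|/\beta)$. With probability at least $1-\beta$ over the offline data, Algorithm 1 with these features and step size $N^2\log|A|$ satisfies*

$$
\sup_{\pi_*\in\mathcal T_C}\mathbb E\,\mathrm{Gap}(\bar\pi,\pi_*)\le30\,\kappa\sum_{h=1}^H\big(\alpha_h+1/N\big).
$$

*Proof in Appendix B.5.*

### 5.2 Multi-step Contrastive Learning

The factor $H$ in Corollary 5 comes from treating the steps separately. We now embed whole episodes $\tau$ and align them with an outcome $o=o(\tau)$, such as the final state. Let $\mathbb P_\pi$ be the law of an episode. Let $\mathcal U^{\rm ms}$ be the space of functions

$$
u(\tau)=\sum_{h=1}^Hu_h(s_1,a_1,\dots,s_h,a_h),
$$

where each $u_h$ has mean zero over $a_h\sim\pi_{0,h}(s_h)$ for every preceding history. Define $\alpha^{\rm ms}(N)$ as the maximum of $\mathbb E_{\pi_0}\langle f(\tau),g(o)\rangle$ under (1), where "centered" now means that each coordinate of $f$ lies in $\mathcal U^{\rm ms}$.

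Let $\mathcal E^{\rm ms}_N(C)$ be the minimax expected $\ell_1$ error in the law of $o$, over targets with $\mathbb P_{\pi_*}\le C\,\mathbb P_{\pi_0}$.

**Theorem 10.** *In every MDP and for every outcome $o$,*

$$
\frac{\alpha^{\rm ms}(N)}{32\sqrt{\log(2NH|A|)}}-\frac1N\le\mathcal E_N^{\rm ms}(C)\le9C\,\alpha^{\rm ms}(N).
$$

*Proof in Appendix C.3.*

The horizon and the number of actions now enter only through a logarithm. There are two costs. Coverage of episodes is stronger than coverage of states. Also, the downstream learner matches feature expectations, as in apprenticeship learning [17], and so it uses the dynamics.

## 6 Examples

Both examples have actions $\pm1$ and a uniform offline policy.

**Controlled random walks.** Let $S=\mathbb Z_n$, let $\mu$ be uniform, and let $P(s'|s,a)=p_a(s'-s)$ for arbitrary distributions $p_{+1},p_{-1}$. Then $T$ acts as convolution with $(p_{+1}-p_{-1})/2$. Its singular values are $|\hat p_{+1}(j)-\hat p_{-1}(j)|/2$, and its singular functions are sinusoids bounded by $\sqrt2$. Proposition 8 gives $\bar\sigma_N/2\le\alpha_h(N)\le\bar\sigma_N$. At fixed $H$ and $C$, the minimax error is therefore of the order of the root mean square of the $N$ largest Fourier coefficients of $p_{+1}-p_{-1}$.

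**Easy imitation without a latent model.** Let $H=1$ and $S=\{0,1\}^k$, and let $\mu$ be uniform on the $n=2^k-1$ nonzero vectors. Put $P(s'|s,a)=2^{-k}(1+a(-1)^{\langle s,s'\rangle})$. By orthogonality of characters, all nonzero singular values equal $n^{-1/2}$, so $\alpha_1(N)\le n^{-1/2}$ for every $N$.

On the other hand, $\|P(s,a)-P(t,a)\|_1=1$ for distinct nonzero $s,t$. Apply the triangle inequality to pairs of states with the same latent code. It shows that any model with $|Z|$ latent states has average $\ell_1$ error at least $(1-|Z|/n)/2$. So a bound based on tabular latent models needs nearly $n$ latent states to certify small error, while Theorem 3 certifies it with one demonstration.

## 7 Conclusion

One contrastive objective determines the minimax imitation rate of an MDP and supplies features on which log-linear BC attains that rate. Linear structure, which [1] showed to be sufficient for imitating arbitrary targets, is also necessary in the averaged sense of Theorem 7.

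**Limitations.** We do not know whether the factor $HC/\eta$ in Corollary 5 is necessary, and our pointwise coverage condition is stronger than the $\chi^2$ condition of [1]. The lower bounds concern arbitrary covered targets and all state rewards at once. Faster rates may be possible for one fixed reward, for structured targets, or with queries to the target. The learned policy is an average of log-linear policies, and the features depend on $N$. Our optimality claim is for objective (2), and we make none for the InfoNCE loss. We have not optimized the offline sample size or run experiments.

## References

[1] O. Nachum, M. Yang. Provable representation learning for imitation with contrastive Fourier features. NeurIPS, 2021.

[2] A. Moulin, G. Neu, L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. NeurIPS, 2025.

[3] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

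[4] D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.

[5] J. Chang, M. Uehara, D. Sreenivas, R. Kidambi, W. Sun. Mitigating covariate shift in imitation learning via offline data without great coverage. arXiv:2106.03207, 2021.

[6] N. Rajaraman, L. Yang, J. Jiao, K. Ramchandran. Toward the fundamental limits of imitation learning. NeurIPS, 2020.

[7] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

[8] A. Bardes, J. Ponce, Y. LeCun. VICReg: Variance-invariance-covariance regularization for self-supervised learning. ICLR, 2022.

[9] C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021.

[10] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

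[11] D. Johnson, A. El Hanchi, C. Maddison. Contrastive learning can find an optimal basis for approximately view-invariant functions. ICLR, 2023.

[12] D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. Annals of Statistics, 1990.

[13] A. Juditsky, A. Nemirovski. Near-optimality of linear recovery from indirect observations. Mathematical Statistics and Learning, 2018.

[14] J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sphères. Advances in Mathematics, 1979.

[15] A. Angelopoulos, M. Jordan, R. Tibshirani. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.

[16] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[17] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

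## A Pseudocode

**Algorithm 1: BC on contrastive features.** Run the following separately for each step $h$. Here $(s^t,a^t)$ is the step-$h$ pair of the $t$-th demonstration.

1. Find an $N$-feasible pair that maximizes (2), exactly or approximately, and form $\phi$ by (3).
2. Choose any step size $\lambda\ge\log|A|/\mathbb E\|\phi\|^2$, or any $\lambda>0$ if $\mathbb E\|\phi\|^2=0$. Set $\theta_1=0$.
3. For $t=1,\dots,N$, set $\theta_{t+1}=\theta_t+\lambda G_t$, where $G_t=\phi(s^t,a^t)-\sum_a\pi_{\theta_t}(a|s^t)\phi(s^t,a)$.
4. Return $\bar\pi_h(a|s)=\frac1N\sum_{t=1}^N\pi_{\theta_t}(a|s)$.

## B Proofs

### B.1 Foundational Lemmas

*Proof of Lemma 1.* The first two claims follow from the definitions. For the third, write

$$
(d^\pi_{h+1}-d^{\pi_*}_{h+1})(s')=\sum_{s,a}(d^\pi_h-d^{\pi_*}_h)(s)\,\pi_h(a|s)P_h(s'|s,a)+m_{u_h}(s').
$$

Markov kernels do not increase the $\ell_1$ norm, so the claim follows by induction on $h$. ∎

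We state the exchange argument in a form that also covers Section 5.2. Let $(X,Y)$ be finitely supported random variables, and let $\mathcal U$ be any linear space of functions of $X$. Call $f(X)$ centered if its coordinates lie in $\mathcal U$, and put $m_u(y)=\mathbb E[u(X)\mathbf 1\{Y=y\}]$. Define feasibility, $J$, $\alpha$ and $\phi$ by (1)–(3). Maximizing over $g$ gives

$$
L(f):=\max_gJ(f,g)=\sum_y\|m_f(y)\|,\qquad\text{so}\qquad\alpha=\max_fL(f).
$$

**Lemma 11.** *Let $(f,g)$ be $N$-feasible with $J(f,g)=\alpha-\delta$. Then $\mathbb E\|\phi\|^2\le2\alpha/N$, and every $u\in\mathcal U$ with $|u|\le1$ satisfies*

$$
\|m_u\|_1^2\le\alpha^2+14N\alpha\delta+7\alpha N^2\,\|\mathbb E[u\phi]\|^2. \tag{4}
$$

*Proof.* Write $L=L(f)$, $J=J(f,g)$ and $\ell_y=\|m_f(y)\|$. When $\ell_y>0$, let $e_y=m_f(y)/\ell_y$. Otherwise let $e_y=0$.

*Step 1: the matrix $W$.* Define

$$
W_0=\sum_y\ell_ye_ye_y^\top,\qquad W_1=\sum_y\ell_y\,g(y)g(y)^\top,\qquad D=\sum_y\ell_y(e_y-g(y))(e_y-g(y))^\top .
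$$

Since $\Gamma=\sum_y\ell_ye_yg(y)^\top$, we have $\Gamma+\Gamma^\top=W_0+W_1-D$. The three matrices on the right are positive semidefinite. Hence

$$
W_0\preceq W+D,\qquad \operatorname{tr}W\le\operatorname{tr}(W_0+W_1)\le2L,\qquad\operatorname{tr}D\le2(L-J). \tag{5}
$$

The last bound uses $\|e_y-g(y)\|^2\le2-2\langle e_y,g(y)\rangle$. In particular, $\mathbb E\|\phi\|^2=\operatorname{tr}(W\,\mathbb E[ff^\top])\le2\alpha/N$.

*Step 2: a competing embedding.* Let $F:L_2\to\mathbb R^d$ be the map $Fq=\mathbb E[qf]$, and let $\Sigma=NF^*F$. The covariance constraint is equivalent to $\Sigma\preceq I$. Put $z=NFu$, so that $\|z\|^2\le N$. With $t=1/(2N)$, define

$$
f'=\frac1{\sqrt{1+t}}\Big(\big(I-zz^\top/N\big)^{1/2}f,\ \ \sqrt t\,u\Big)\in\mathbb R^{d+1}.
$$

This function is centered and has norm at most $1$ everywhere. To check the covariance constraint, take any $q\in L_2$. We have $\langle z,Fq\rangle=\langle\Sigma u,q\rangle$ and $\frac12\langle u,q\rangle^2\le\langle\Sigma u,q\rangle^2+\langle(I-\Sigma)u,q\rangle^2$. Therefore

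$$
\begin{aligned}
N(1+t)\,\|\mathbb E[qf']\|^2&=\langle q,\Sigma q\rangle-\langle\Sigma u,q\rangle^2+\tfrac12\langle u,q\rangle^2\\
&\le\langle q,\Sigma q\rangle+\|(I-\Sigma)q\|_{L_2}^2\ \le\ \|q\|_{L_2}^2 ,
\end{aligned}
$$

where the last step uses $(I-\Sigma)^2\preceq I-\Sigma$. So $f'$ is feasible, and $L(f')\le\alpha$.

*Step 3: comparing values.* Written out, $L(f')\le\alpha$ says

$$
\sum_y\sqrt{\ell_y^2+t\,m_u(y)^2-\ell_y^2\langle z,e_y\rangle^2/N}\ \le\ \alpha\sqrt{1+t}.
$$

For $0\le b\le a$ and $a>0$ we have $\sqrt{a-b}\ge\sqrt a-b/\sqrt a$. Each summand is therefore at least $\sqrt{\ell_y^2+t\,m_u(y)^2}-\ell_y\langle z,e_y\rangle^2/N$. Put $Q=z^\top W_0z$. The triangle inequality in $\mathbb R^2$ now gives

$$
\sqrt{L^2+t\|m_u\|_1^2}\le\alpha\sqrt{1+t}+Q/N .
$$

Note that $Q/N\le\operatorname{tr}W_0\le\alpha$ and $2\sqrt{1+t}+1\le7/2$. Squaring and multiplying by $2N$, we obtain

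$$
\|m_u\|_1^2\le\alpha^2+2N(\alpha^2-L^2)+7\alpha Q\le\alpha^2+4N\alpha(\alpha-L)+7\alpha Q .
$$

By (5), $Q\le z^\top Wz+2N(L-J)$. Finally, $z^\top Wz=N^2\|\mathbb E[u\phi]\|^2$ and $(\alpha-L)+(L-J)=\delta$, with both terms nonnegative. This proves (4). ∎

The next lemma controls the policy head.

**Lemma 12.** *Let $\phi$ be any features with $\mathbb E_\nu\|\phi\|^2\le r^2$, where $r>0$, and let $\lambda\ge\log|A|/r^2$. For every $\pi_*\in\mathcal T_C$, lines 3–4 of Algorithm 1 give $\mathbb E\|\Delta(\bar\pi)\|\le3.2\,r\sqrt{\kappa/N}$.*

*Proof.* By Cauchy–Schwarz, $\|G_t\|^2\le2\sum_a\|\phi(s^t,a)\|^2$. Coverage then gives $\mathbb E\|G_t\|^2\le2\kappa r^2$. Moreover,

$$
\langle\theta_t,G_t\rangle=\log\pi_{\theta_t}(a^t|s^t)-\sum_a\pi_{\theta_t}(a|s^t)\log\pi_{\theta_t}(a|s^t)\le\log|A|.
$$

Expanding $\|\theta_{t+1}\|^2$ and summing over $t$ yields $\mathbb E\|\theta_{N+1}\|^2\le N(2\lambda\log|A|+2\lambda^2\kappa r^2)$. Since $\sum_tG_t=\theta_{N+1}/\lambda$ and $\kappa\ge2$,

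$$
\mathbb E\Big\|\sum_tG_t\Big\|^2\le3N\kappa r^2 .
$$

Given the earlier demonstrations, $G_t$ has mean $-\Delta(\pi_{\theta_t})$. Thus $\sum_t(G_t+\Delta(\pi_{\theta_t}))$ is a sum of martingale differences, with second moment at most $2N\kappa r^2$. Since $\Delta$ is affine in the policy, $N\Delta(\bar\pi)$ is the difference of these two sums. The claim follows from $\sqrt3+\sqrt2<3.2$. ∎

### B.2 Proofs of Theorems 2 and 3

For $u_h$ as in Lemma 1, we have $\mathbb E[u_h\phi_h]=\Delta_h(\pi)$. Apply Lemma 11 to $u_h/\kappa$, take square roots, and sum over $h$ using Lemma 1. This proves Theorem 2.

For Theorem 3, apply Lemma 12 with $r^2=\mathbb E\|\phi_h\|^2\le2\alpha_h/N$. (If $r=0$, then $\Delta_h=0$.) The expected policy-head term is at most $3.2\sqrt{14\kappa}\,\alpha_h\le9\kappa\alpha_h$. The representation term is at most $\kappa(\alpha_h+4\sqrt{N\alpha_h\delta_h})$. ∎

### B.3 Proof of Theorem 7

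Fix $h$ and take $\phi$ from a maximizer of (2). Let $\psi$ consist of the coordinates of $\phi$ along the top $N$ eigenvectors of $\mathbb E[\phi\phi^\top]$, padded with zeros if $d<N$. The trace of this matrix is at most $2\alpha/N$, so every remaining eigenvalue is at most $2\alpha/N^2$.

Suppose $u$ is centered, $|u|\le1$ and $\mathbb E[u\psi]=0$. Then $\|\mathbb E[u\phi]\|^2\le2\alpha/N^2$, and (4) gives $\|m_u\|_1\le\sqrt{15}\,\alpha$.

On the support of $\nu$, these $u$ are exactly the functions bounded by $1$ that annihilate the subspace $\{b(s)+w^\top\psi(s,a)\}$. By $L_1$–$L_\infty$ duality, the $L_1(\nu)$ distance from $PV$ to that subspace is

$$
\max_u\mathbb E[u\cdot PV]=\max_u\sum_{s'}m_u(s')V(s')\le4\alpha .
$$

Theorem 4 gives $\alpha\le80\varepsilon$. ∎

### B.4 Proof of Proposition 8

*Part 1.* Let $F$ be as in the proof of Lemma 11. By Jensen's inequality, $L(f)^2\le\mathbb E\|(Tf)(s')\|^2=\operatorname{tr}(T^*T\,F^*F)$. The operator $F^*F$ has trace at most $1$ and eigenvalues at most $1/N$. The trace is therefore at most $\bar\sigma_N^2$.

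*Part 2.* Assume $\bar\sigma_N>0$, and let $Tv_j=\sigma_jw_j$ be the singular pairs in the statement. Take $f=(v_j)_j/(K\sqrt N)$ and $g=(\sigma_jw_j)_j/(K\sqrt N\,\bar\sigma_N)$. This pair is feasible and has value $\bar\sigma_N/K^2$.

*Part 3.* With $\nu$ fixed, the constraints (1) do not depend on the transition kernel. Replacing $P$ by $P'$ changes $J$ by at most $\mathbb E_\nu\|P(s,a)-P'(s,a)\|_1$. Under $P'$, the operator $T$ is a contraction of rank at most $k$, and part 1 applies. ∎

### B.5 Proof of Theorem 9

Consider the mean of $M$ i.i.d. vectors of norm at most $1$. Its expected distance from its expectation is at most $M^{-1/2}$. By McDiarmid's inequality, this distance exceeds $(1+\sqrt{2\log(1/p)})/\sqrt M$ with probability at most $p$.

By a union bound, with probability at least $1-\beta$, the empirical versions of $J$, $\mathbb E[ff^\top]$ and $\Gamma$ are all within $N^{-2}$ of their expectations, for every pair and step. Matrix errors are measured in Frobenius norm. We work on this event and fix a step. Put $\bar\alpha=\alpha+1/N$ and $c=\sqrt{1+2/N}\le\sqrt3$.

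The maximizer in $\mathcal F$ passes the empirical constraint. Hence the selected pair satisfies $J(f,g)\ge\alpha-2/N^2$ and $\mathbb E[ff^\top]\preceq c^2I/N$. So $(f/c,g)$ is feasible, with suboptimality $\delta\le\alpha/N+2/N^2\le2\bar\alpha/N$. Its exact features are $\tilde\phi=c^{-3/2}W^{1/2}f$, where $W$ is computed from $(f,g)$.

The learned features are $\hat\phi=\hat W^{1/2}f$. Projection onto the positive semidefinite cone is nonexpansive, so $\|\hat W-W\|_F\le2/N^2$. For $|u|\le1$, it follows that

$$
\|\mathbb E[u\tilde\phi]\|^2\le\|\mathbb E[u\hat\phi]\|^2+\frac6{N^3},\qquad\mathbb E\|\hat\phi\|^2\le\frac{2c^3\alpha}N+\frac2{N^2}\le\frac{11\bar\alpha}N .
$$

Using $\alpha/N\le\bar\alpha^2/4$, inequality (4) gives, for centered $u$,

$$
\|m_u\|_1^2\le40\bar\alpha^2+7\bar\alpha N^2\|\mathbb E[u\hat\phi]\|^2 .
$$

Lemma 12 applies with $r^2=11\bar\alpha/N\ge N^{-2}$ and $\lambda=N^2\log|A|$. As in Appendix B.2, each step contributes at most $(\sqrt{40}\,\kappa+3.2\sqrt{77\kappa})\bar\alpha\le30\kappa\bar\alpha$. ∎

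## C Sample Efficiency

We use three standard facts [18, Chapter 2]. For distributions $\mathbb Q,\mathbb Q'$, numbers $b,b'$ and any statistic $\hat b$,

$$
\mathbb E_{\mathbb Q}|\hat b-b|+\mathbb E_{\mathbb Q'}|\hat b-b'|\ge|b-b'|\,\big(1-D_{\rm TV}(\mathbb Q,\mathbb Q')\big). \tag{6}
$$

The other two are the Bretagnolle–Huber inequality $1-D_{\rm TV}\ge\frac12e^{-D_{\rm KL}}$ and Pinsker's inequality $D_{\rm TV}\le\sqrt{D_{\rm KL}/2}$.

**Lemma 13.** *Fix $\nu$, $\pi_0$ and $P$, and let $\alpha=\alpha(N)$. For each centered $u$ with $|u|\le2$, let $\mathbb Q_u$ be a data distribution. Suppose that*

$$
D_{\rm KL}(\mathbb Q_u\|\mathbb Q_{u'})\le N\|u-u'\|_\nu^2/8 . \tag{7}
$$

*Then every estimator $\hat m$ satisfies $\sup_u\mathbb E_{\mathbb Q_u}\|\hat m-m_u\|_1\ge\alpha/20$.*

*Proof. Step 1: a power series.* Consider the Banach algebra of real power series in $z$, with norm $\|\sum b_kz^k\|=\sum|b_k|$. The map $\Lambda\mapsto e^{-3/8}z\exp(-3\Lambda^2/8)$ sends the closed unit ball into itself and is $3/4$-Lipschitz there. Its fixed point $\Lambda(z)=\sum_{k\ge1}b_kz^k$ satisfies $\sum|b_k|\le1$ and, for $|z|\le1$,

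$$
|\Lambda(z)|\le|z|,\qquad\Lambda(z)\,e^{3\Lambda(z)^2/8}=e^{-3/8}z . \tag{8}
$$

*Step 2: the prior.* Let $f$ be feasible with $L(f)=\alpha$, and write $x=(s,a)$. For each $s'$ with $m_f(s')\ne0$, let $e_{s'}=m_f(s')/\|m_f(s')\|$. Define

$$
\Phi(x)=\bigoplus_{k\ge1}\sqrt{|b_k|}\,f(x)^{\otimes k},\qquad\Upsilon(s')=\bigoplus_{k\ge1}\operatorname{sign}(b_k)\sqrt{|b_k|}\,e_{s'}^{\otimes k}.
$$

These vectors have norm at most $1$. Make them unit vectors using one extra coordinate for the $\Phi(x)$ and a different one for the $\Upsilon(s')$. Then $\langle\Phi(x),\Upsilon(s')\rangle=\Lambda(\langle f(x),e_{s'}\rangle)$.

There are finitely many such vectors. Let $\omega$ be a standard Gaussian vector in their span, and put

$$
v_\omega(x)=\sin\langle\omega,\Phi(x)\rangle,\qquad u_\omega(s,a)=v_\omega(s,a)-\sum_{\tilde a}\pi_0(\tilde a|s)\,v_\omega(s,\tilde a).
$$

Thus $u_\omega$ is the orthogonal projection of $v_\omega$ onto the centered functions in $L_2(\nu)$, and $|u_\omega|\le2$.

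*Step 3: the risk at one next state.* Fix $s'$ with $m_f(s')\ne0$, and let $q(x)=\Lambda(\langle f(x),e_{s'}\rangle)$. By (1) and (8), $\|q\|_\nu^2\le1/N$.

Decompose $\omega=\omega_\perp+\xi\,\Upsilon(s')$, where $\xi$ is standard normal and independent of $\omega_\perp$. Use subscripts $\pm$ for the two points $\omega_\perp\pm\xi\,\Upsilon(s')$. Then

$$
v_+-v_-=2\cos\langle\omega_\perp,\Phi\rangle\,\sin(\xi q).
$$

Hence $\|u_+-u_-\|_\nu^2\le4\xi^2/N$, and (7) gives $D_{\rm KL}(\mathbb Q_{u_+}\|\mathbb Q_{u_-})\le\xi^2/2$. The variable $\langle\omega_\perp,\Phi(x)\rangle$ is Gaussian with variance $1-q(x)^2$, so

$$
\mathbb E_{\omega_\perp}[v_+-v_-]=2e^{-(1-q^2)/2}\sin(\xi q). \tag{9}
$$

Let $\mathcal R(s')=\mathbb E_\omega\mathbb E_{\mathbb Q_{u_\omega}}|\hat m(s')-m_{u_\omega}(s')|$. Pair $\xi$ with $-\xi$, and apply (6) and Bretagnolle–Huber. This gives

$$
\begin{aligned}
\mathcal R(s')&\ge\frac1{2\sqrt{2\pi}}\int_0^\infty e^{-\xi^2}\,\mathbb E_{\omega_\perp}\big|m_{u_+-u_-}(s')\big|\,d\xi\\
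&\ge\frac1{\sqrt{2\pi}}\int_0^\infty\xi e^{-2\xi^2}\,\mathbb E_{\omega_\perp}\big[m_{u_+-u_-}(s')\big]\,d\xi ,
\end{aligned}
$$

where the second line uses $2\xi e^{-\xi^2}\le1$. Now use (8), (9) and the integral $\int_0^\infty\xi e^{-2\xi^2}\sin(\xi q)\,d\xi=\frac{\sqrt{2\pi}}{16}\,q\,e^{-q^2/8}$. Pointwise in $x$,

$$
\frac1{\sqrt{2\pi}}\int_0^\infty\xi e^{-2\xi^2}\,\mathbb E_{\omega_\perp}[v_+-v_-]\,d\xi=\frac{e^{-1/2}}8\,q\,e^{3q^2/8}=\frac{e^{-7/8}}8\,\langle f,e_{s'}\rangle .
$$

The right side is already centered, so the same identity holds with $u_\pm$ in place of $v_\pm$. Since $u\mapsto m_u(s')$ is linear,

$$
\mathcal R(s')\ge\frac{e^{-7/8}}8\,\|m_f(s')\|\ge\frac{\|m_f(s')\|}{20}.
$$

The prior on $u$ is the same for every $s'$. Summing over $s'$ shows that the Bayes risk is at least $\alpha/20$. ∎

### C.1 Proof of Theorem 4

Fix $h$. For centered $u$ with $|u|\le2$, let $\pi^u$ agree with $\pi_0$ except at step $h$, where it is $\pi_{0,h}(a|s)(1+u(s,a)/4)$. The likelihood ratio of any episode against $\pi_0$ lies in $[1/2,3/2]$, so $\pi^u\in\mathcal T_{3/2}$.

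Let $\mathbb Q_u$ be the law of $N$ episodes of $\pi^u$. Bounding the KL divergence of each episode by its $\chi^2$ divergence gives

$$
D_{\rm KL}(\mathbb Q_u\|\mathbb Q_{u'})\le N\,\mathbb E_\nu\frac{(u-u')^2/16}{1+u'/4}\le\frac N8\|u-u'\|_\nu^2 .
$$

Also, $d_{h+1}^{\pi^u}=d_{h+1}^{\rm off}+m_u/4$. Any learner $\hat\pi$ therefore defines an estimator $\hat m=4(d_{h+1}^{\hat\pi}-d^{\rm off}_{h+1})$ with $\|\hat m-m_u\|_1\le4\,\mathrm{Gap}(\hat\pi,\pi^u)$. Lemma 13 gives $\mathcal E_N(C)\ge\alpha_h/80$. ∎

### C.2 Proof of Theorem 6

*Upper bound.* The identity in the proof of Lemma 1 becomes $d^\pi-d^{\pi_*}=\gamma P_\pi(d^\pi-d^{\pi_*})+\gamma m_u$, where $P_\pi$ is the transition operator of $\pi$ on state measures. Thus $\mathrm{Gap}\le\gamma\|m_u\|_1/(1-\gamma)$. Appendix B.2 shows that $\mathbb E\|m_u\|_1\le10\kappa\alpha$.

*Lower bound.* Write $d_0=d^{\pi_0}$ and $Q=\gamma P_{\pi_0}$, so that $d_0=(1-\gamma)\mu+Qd_0$. Put

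$$
K=\frac{2\log(160/\alpha)}{1-\gamma}\ge10,\qquad p=\sum_{k\ge0}Q^kd_0,\qquad S_0=\{s:p(s)\le Kd_0(s)\}.
$$

We will perturb the policy only on $S_0$, which has two useful properties.

First, it has nearly full mass. We have $p(s)/d_0(s)=\mathbb E[t+1\mid s_t=s]$, where the time $t$ has law $(1-\gamma)\gamma^t$. Also $\mathbb E\,e^{(1-\gamma)(t+1)/2}\le2$. Jensen's and Markov's inequalities give

$$
d_0(S\setminus S_0)\le2e^{-(1-\gamma)K/2}=\alpha/80 .
$$

Second, the usual domination argument for potentials applies. Let $p'=\min(p,Kd_0)$. Then $Qp'\le p'$ everywhere, and on $S_0$ we have $p'-Qp'\ge p-Qp=d_0$. So $\mathbf 1_{S_0}d_0\le(I-Q)p'$, and

$$
\sum_{k\ge0}Q^k(\mathbf 1_{S_0}d_0)\le p'\le Kd_0 . \tag{10}
$$

For centered $u$ with $|u|\le2$, define

$$
v=\frac{u\mathbf 1_{S_0}}{4K},\qquad y=\gamma(I-Q)^{-1}m_v,\qquad x_u(s,a)=(d_0+y)(s)\,\pi_0(a|s)+\nu(s,a)v(s,a).
$$

Since $|\gamma m_v|\le Q(\mathbf 1_{S_0}d_0)/(2K)$, inequality (10) gives $|y|\le d_0/2$. Hence $x_u\ge\nu/4$. The state marginal of $x_u$ is $d_0+y$, and

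$$
(1-\gamma)\mu+Q(d_0+y)+\gamma m_v=d_0+y .
$$

This is the flow equation for $x_u$. So $x_u$ is the state-action visitation of the stationary policy $x_u(s,a)/(d_0+y)(s)$, which lies in $\mathcal T_{3/2}$.

We next verify (7). By Cauchy–Schwarz, $(\gamma m_w)^2\le Qd_0\cdot\gamma m_{w^2}\le d_0\cdot\gamma m_{w^2}$ for any function $w(s,a)$. Therefore $\|\gamma m_w/d_0\|_\nu\le\sqrt\gamma\,\|w\|_\nu$. Applying this to each term of the series for $y$ gives $\|y/d_0\|_\nu\le2\|v\|_\nu/(1-\gamma)$. All the maps involved are linear, so

$$
\Big\|\frac{x_u-x_{u'}}\nu\Big\|_\nu\le\frac{3\,\|u-u'\|_\nu}{4K(1-\gamma)}\le\frac{\|u-u'\|_\nu}{10}.
$$

As $x_{u'}\ge\nu/4$, the $\chi^2$ divergence per sample is at most $\|u-u'\|_\nu^2/25$. This implies (7).

Given a learner, put $\hat m=(4K/\gamma)(I-Q)(d^{\hat\pi}-d_0)$. Then

$$
\|\hat m-m_{u\mathbf 1_{S_0}}\|_1\le\frac{8K}{\gamma}\,\mathrm{Gap},\qquad\|m_{u\mathbf 1_{S_0}}-m_u\|_1\le\frac\alpha{40}.
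$$

Lemma 13 now gives $\mathcal E_N(C)\ge\gamma\alpha/(320K)$, as claimed. ∎

### C.3 Proof of Theorem 10

Write $\alpha=\alpha^{\rm ms}(N)$. We use the notation of Lemma 11 with $X=\tau$, $Y=o$ and $\mathcal U=\mathcal U^{\rm ms}$. The norm $\|\cdot\|_2$ is that of $L_2(\mathbb P_{\pi_0})$.

For any policy $\pi$, telescoping the product of action likelihood ratios shows that $\mathbb P_\pi/\mathbb P_{\pi_0}-1\in\mathcal U$. Conversely, suppose $u\in\mathcal U$ has all its partial sums $U_h$ in $[-\frac12,\frac12]$, with $U_0=0$. Then $\pi_{0,h}(a_h|s_h)(1+U_h)/(1+U_{h-1})$ defines a policy whose likelihood ratio is $1+u$.

*Upper bound.* Take $\phi$ from a maximizing pair, and let $\hat\phi_N$ be its average over the demonstrations. Among policies with $\mathbb P_\pi\le C\,\mathbb P_{\pi_0}$, let $\hat\pi$ minimize $\|\mathbb E_\pi\phi-\hat\phi_N\|$. Then $u=(\mathbb P_{\hat\pi}-\mathbb P_{\pi_*})/\mathbb P_{\pi_0}$ lies in $\mathcal U$ and satisfies $|u|\le C$. Also

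$$
\|\mathbb E_{\pi_0}[u\phi]\|\le2\|\hat\phi_N-\mathbb E_{\pi_*}\phi\|.
$$

Since $\mathbb E_{\pi_*}\|\phi\|^2\le2C\alpha/N$, the right side has expectation at most $2\sqrt{2C\alpha}/N$. Applying (4) to $u/C$ bounds the expected error by $C\alpha+2\sqrt{14C}\,\alpha\le9C\alpha$.

*Lower bound.* Let $f$ be optimal. Its partial sums $F_h$ are conditional expectations of $f$, so $\|F_h\|\le1$ on every reachable history. Put $K=16\sqrt{\log(2NH|A|)}\ge18$. Draw $\omega\sim\mathcal N(0,I_d)$, and let $U_\omega=\langle\omega,f\rangle/K$.

Obtain $u_\omega$ by stopping this sum just before the first step $h$ at which some action would give $|\langle\omega,F_h\rangle|>K/2$. The stopping decision does not depend on $a_h$. Hence $u_\omega\in\mathcal U$, and it defines an admissible target.

For a fixed episode, the probability over $\omega$ of stopping is at most $2H|A|e^{-K^2/8}$. Moreover, $|U_\omega-u_\omega|\le(|U_\omega|+\frac12)\mathbf 1\{\text{stop}\}$ and $\mathbb E_\omega(|U_\omega|+\frac12)^4\le1$. Let $\epsilon_\omega=\|U_\omega-u_\omega\|_2$. By Cauchy–Schwarz,

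$$
\epsilon:=(\mathbb E_\omega\epsilon_\omega^2)^{1/2}\le\big(2H|A|e^{-K^2/8}\big)^{1/4}\le\frac1{100N}.
$$

Fix an outcome $y$ with $m_f(y)\ne0$. Let $e_y=m_f(y)/\|m_f(y)\|$, $\xi=\langle\omega,e_y\rangle$ and $\omega'=\omega-2\xi e_y$. The vector $\omega'$ has the same law as $\omega$, and

$$
|m_{U_\omega}(y)-m_{U_{\omega'}}(y)|=\frac{2|\xi|\,\|m_f(y)\|}K,\qquad\|U_\omega-U_{\omega'}\|_2\le\frac{2|\xi|}{K\sqrt N}.
$$

The KL divergence between the two datasets is at most $2N\|u_\omega-u_{\omega'}\|_2^2$. By Pinsker's inequality, their total variation distance is at most $2|\xi|/K+\sqrt N(\epsilon_\omega+\epsilon_{\omega'})$. By (6), the Bayes risk for estimating $m_{U_\omega}(y)$ is at least

$$
\frac{\|m_f(y)\|}K\Big(\sqrt{2/\pi}-\frac2K-2\sqrt N\,\epsilon\Big)\ge\frac{\|m_f(y)\|}{2K}.
$$

Summing over $y$ gives a Bayes risk of at least $\alpha/(2K)$ for estimating $m_{U_\omega}$. The target's outcome law is the offline outcome law plus $m_{u_\omega}$, and $\|m_{u_\omega}-m_{U_\omega}\|_1\le\epsilon_\omega$. Hence $\mathcal E_N^{\rm ms}(C)\ge\alpha/(2K)-\epsilon$, which proves the claim. ∎
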